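# Indivisible Participatory Budgeting under Weak Rankings: A Short Proof of a Corrected Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Sreedurga and Narahari classified greedy-truncation, cost-worthy and need-based budgeting rules by their complexity and their axiomatic properties. This paper writes all three families as approval rules with a one-line approval test, so that a single argument usually serves all of them. Two reductions replace five, and five parametrised counterexamples replace twenty-two. No hardness result about voting is assumed. We make two conventions explicit: a worth vector is extended by repeating its last entry, and a forward shift exchanges two adjacent untied projects. Under these conventions, ten cells of the original classification are false. We refute those ten and prove all the others.

## 1 Introduction

In indivisible participatory budgeting (PB), agents choose a set of projects whose total cost must fit a budget. Talmon and Faliszewski [9] studied welfare-maximising rules for approval votes. Elkind et al. [3] studied monotonicity for strict rankings in committee elections, where all costs are equal.

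**PB with Weak Rankings.** Aziz and Lee [1] considered proportionality when rankings may contain ties. Sreedurga and Narahari [8] defined three families of rules for such rankings. Their main result is a classification, proved in a series of separate statements and collected in two tables. We take the whole classification as the theorem to be proved. A later treatment appears in Sreedurga's thesis [7, Chapter 5]. Our comparisons and corrections refer to the July 2022 text of [8], and have not been checked against the proofs in [7].

**Contributions and Outline.** The notation is defined in Sections 2–5. In particular, $p$ and $q$ are the first and last entries of the worth vector $\alpha$.

**Theorem 1.** *Under conventions (C1) and (C2) of Section 2, Tables 1 and 2 hold.*

| | $G_{\rm card}$ | $W_{\rm card}$ | $G_{\rm cost}$ | $W_{\rm cost}$ | $G_{\rm cov}$ | $W_{\rm cov}$ |
|---|---|---|---|---|---|---|
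| Complexity | P | P | NP-hard | polynomial in $p$; NP-hard if $p=L$ | NP-hard | P if $p=q$; NP-hard if $p>q$ |
| Candidate mon. | ✗† | ✗ for some $\alpha$† | ✗† | ✗ for some $\alpha$† | ✗† | ✗ for some $\alpha$† |
| Non-crossing mon. | ✓ | ✓ | ✓ | ✓ | ✗ | iff $\alpha(2)=q$† |
| Discount mon. | ✗ | ✓ | ✗ | iff $p\le1$† | ✗ | ✓ |
| Limit mon. | ✗ | iff $p\le\min(2,q+1)$† | ✗ | iff $p\le1$ | ✗ | iff $p=q$† |
| Pro-affordability | ✓ | ✓ | ✗ | iff $p\le1$ | ✓ | ✓ |
| Others | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Layered approval rules. "Others" means anonymity, neutrality, consistency, inclusion maximality and splitting monotonicity. A dagger marks a departure from [8].*

| $D_\lambda$ | $\lambda\in(0,1]$ | $\lambda\in(1,L-1]$ | $\lambda\in(L-1,L]$ |
|---|---|---|---|
| Complexity, parameter $\lambda$ | W[2]-hard | W[2]-hard | W[2]-hard |
| Candidate mon. | ✓ | ✗ | ✓ |
| Non-crossing mon. | ✗ | ✗ | ✗ |
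| Discount mon. | ✓ | ✗ | ✗ |
| Limit mon. | ✗ | ✗ | ✗ |
| Pro-affordability | ✓ | ✗ | ✗ |
| Others | ✓ | ✓ | ✓ |

*Table 2: Need-based rules, for budgets $L\ge2$. Each cross has a witness for every pair $(\lambda,L)$ in its column, with $L$ even for non-crossing monotonicity and odd for limit monotonicity.*

The daggered cells cannot be proved in their original form.

- Candidate monotonicity is claimed in [8] for all six layered rules. One four-project example refutes all six claims. We do not determine exactly which worth vectors satisfy this axiom.
- Limit monotonicity of $W_{\rm card}$ and $W_{\rm cov}$ is claimed whenever $p\le q+1$. The true ranges are smaller.
- Two negative claims miss boundary cases: $p\le1$ for discount monotonicity of $W_{\rm cost}$, and $p>\alpha(2)=q$ for non-crossing monotonicity of $W_{\rm cov}$.

The simplification has two sources. First, every rule is described by a test of whether a project lies on a ballot, and most positive results can be read off these tests. Second, one ranking gadget works for all three families, so reductions and counterexamples can be shared. In particular, hardness of need-based rules no longer rests on hardness of the Chamberlin–Courant rule. The counts in the abstract concern the results treated in [8]. The corrections take three further examples. The column $\lambda\in(L-1,L]$, which the hardness proof in [8] does not reach, takes one further reduction.

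The individual devices have precedents. Peters [6] expresses Chamberlin–Courant scores through prefixes of rankings. Betzler et al. [2] reduce Hitting Set to that rule using dummy candidates. The knapsack algorithm, the one-agent Subset Sum reduction and the exchange argument appear in [9].

Sections 3 and 4 settle complexity, and Section 5 settles the axioms.

## 2 Preliminaries and Notations

An instance has $n\ge1$ agents, a set $A$ of $m$ projects, positive integer costs $c(a)$ and a positive integer budget $L$. As in [8], a project may cost more than $L$. A set $S$ is *feasible* if $c(S)=\sum_{a\in S}c(a)\le L$. Agent $i$ has a weak ranking $\succeq_i$, and $r_i(a)=j$ if $a$ lies in her $j$th indifference class. A rule returns all optimal feasible sets, which we call *winning*. A project *wins* if some winning set contains it.

We use two conventions.

**(C1)** A *worth vector* is a list of integers $p=\alpha(1)\ge\dots\ge\alpha(\ell)=q\ge0$. It applies to instances with $L\ge p$, and we set $\alpha(j)=q$ for $j>\ell$.

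**(C2)** To *promote* $x$ is to exchange it, in one ranking, with the project $x'$ immediately above it, where each of the two is alone in its class.

In [8] the worth vector nominally has length $m$, but the proof of Theorem 5 there applies it to more projects than it has entries. Some convention like (C1) is necessary for that theorem. For the length-$m$ vectors $(2,\dots,2,1)$, any two projects of cost at most 2 cover every agent, so $W_{\rm cov}$ is easy. Convention (C2) is the operation used in the proofs of [8]. Our positive results allow ties elsewhere, and our counterexamples involving promotions use strict rankings.

A *ballot rule* turns an instance into a list of ballots $B\subseteq A$ and maximises
$$U(S)=\sum_B f(S\cap B)$$
over feasible sets, where $f$ is monotone under inclusion. The basic choices of $f$ are
$${\rm card}(T)=|T|,\qquad {\rm cost}(T)=c(T),\qquad {\rm cov}(T)=\mathbf 1[T\ne\emptyset].$$
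For the first two, $U$ is *additive*: it is the sum of the *scores* $U(\{a\})$, $a\in S$. Since $U$ is monotone, the winning projects can be found by comparing maximal feasible sets only.

**Lemma 1 (exchange).** *Let $S$ win in an instance $I$, and let $X$ be a set of projects of an instance $I'$ with objective $U'$. Suppose that*

1. *every feasible set $T$ of $I'$ that avoids $X$ is feasible in $I$ and has $U'(T)\le U(T)$;*
2. *some feasible set $S'$ of $I'$ meets $X$ and has $U'(S')\ge U(S)$.*

*Then some member of $X$ wins in $I'$.*

*Proof.* Every such $T$ has $U'(T)\le U(T)\le U(S)\le U'(S')$. ∎

We use two textbook facts.

- **Subset Sum** asks whether some of the given positive integers, each at most $L$, sum to $L$. It is NP-hard [5].
- **Hitting Set** gives nonempty sets $F_1,\dots,F_n\subseteq V$ and an integer $2\le k\le|V|$, and asks for at most $k$ elements that meet every $F_i$. It is NP-hard [5], and W[2]-hard with parameter $k$ [4].

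Hardness of a rule refers to deciding whether its optimum reaches a given threshold.

## 3 Layered Approval Rules

These are ballot rules with one ballot $B_i$ per agent and $f\in\{{\rm card},{\rm cost},{\rm cov}\}$.

### 3.1 Greedy-Truncation Rules

Under $G_f$, an agent approves whole classes from the top while their total cost fits the budget. In the first class that overflows, she approves each project that individually fits the remaining money, and then stops. Equivalently,
$$a\in B_i\iff c(a)+c(\{b:b\succ_i a\})\le L. \tag{G}$$
Indeed, this inequality holds above the overflowing class, is the stated test within it, and fails below it.

### 3.2 Cost-Worthy Rules

The rule $W_f$ with worth vector $\alpha$ uses the test
$$a\in B_i\iff c(a)\le\alpha(r_i(a)). \tag{W}$$
If $p\le1$, only projects of cost 1 can be approved, so $W_{\rm cost}=W_{\rm card}$.

### 3.3 Computational Complexity

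**Proposition 1.** *A winning set can be found in polynomial time for $G_{\rm card}$, for $W_{\rm card}$, and for $W_{\rm cov}$ with $p=q$. For $W_{\rm cost}$ it can be found in time polynomial in $p$ and the input size.*

*Proof.* The additive cases are knapsack problems. The total score is at most $mn$ for card, and at most $mnp$ for $W_{\rm cost}$. Let $K_j(v)$ be the least cost of a subset of $\{a_1,\dots,a_j\}$ with score $v$, or $\infty$ if there is none. Then
$$K_j(v)=\min\{K_{j-1}(v),\ c(a_j)+K_{j-1}(v-U(\{a_j\}))\}.$$
Take the largest $v$ with $K_m(v)\le L$ and backtrack.

If $p=q$, every ballot is $\{a:c(a)\le p\}$. Any one member of this set is optimal for cov. If it has no member, $\emptyset$ is optimal. ∎

We now define the gadget. A *wall* $Z$ is a strictly ordered list of extra projects, each of cost $L+2$. Unless stated otherwise, its length is $\ell$ for cost-worthy rules and 1 for the other rules. For a nonempty set $B$ of ordinary projects, let
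$$\langle B\rangle:\qquad B\ \succ\ Z\ \succ\ \text{the remaining projects},$$
where $B$ is a single class and the remaining projects are in any strict order.

**Lemma 2 (wall).** *Suppose that the ordinary costs are at most $L$ (for $G_f$), or lie in $(q,p]$ (for $W_f$). Then $\langle B\rangle$ gives the ballot $B$, both at budget $L$ and at budget $L+1$.*

*Proof.* Members of $B$ pass the test, and wall projects fail it. A project below the wall fails (G) because of the wall's cost. It fails (W) because its rank exceeds $\ell$. ∎

**Theorem 2.** *The following rules are NP-hard:*

1. *$G_{\rm cost}$, and $W_{\rm cost}$ with $p=L$;*
2. *$G_{\rm cov}$, and $W_{\rm cov}$ for every $\alpha$ with $p>q$.*

*Proof.* (1) Use the Subset Sum integers as costs, with one agent who ties all projects. Her ballot is $A$, so $U(S)=c(S)$. The optimum is $L$ exactly for yes-instances.

(2) Given a Hitting Set instance, make each element of $V$ a project of cost $w$, set $L=kw$, and take the agents $\langle F_1\rangle,\dots,\langle F_n\rangle$. Use $w=1$ for $G_{\rm cov}$ and $w=p$ for $W_{\rm cov}$. The feasible sets are the subsets of $V$ of size at most $k$. By Lemma 2, $U(S)=n$ exactly when $S$ meets every $F_i$. ∎

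## 4 Need-Based Rules

Let $0<\lambda\le L$, and define the prefixes $B_{ij}$ by
$$a\in B_{ij}\iff r_i(a)\le j. \tag{D}$$
Let $t_i(S)$ be the least $j$ with $c(S\cap B_{ij})\ge\lambda$, or $m+1$ if $c(S)<\lambda$. The rule $D_\lambda$ minimises the *disutility* $\sum_i t_i(S)$. Rounding $\lambda$ up changes nothing, so we assume that it is an integer.

**Lemma 3.** *For any $M\ge m$, $D_\lambda$ is the ballot rule with ballots $B_{ij}$ $(i\le n,\ j\le M)$ and $f(T)=\mathbf 1[c(T)\ge\lambda]$. For $\lambda=1$ this function is* cov.

*Proof.* If $c(S)\ge\lambda$, then $U(S)=\sum_i(M+1-t_i(S))>0$. Under both objectives, the sets with $c(S)<\lambda$ tie with one another and are worse than all other sets. ∎

**Theorem 3.** *$D_\lambda$ is NP-hard for every fixed $\lambda$. It is W[2]-hard with parameter $\lambda$ in each column of Table 2.*

*Proof.* For fixed $\lambda$, use the construction of Theorem 2(2) with $w=\lambda$. Then $t_i(S)=1$ exactly when $S$ meets $F_i$, so disutility $n$ is attainable exactly for yes-instances. The new parameter is constant and $L\ge2\lambda$. This settles the first two columns, and with them Theorem 6 of [8].

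For the last column, we again start from Hitting Set. Take projects $(v,j)\in V\times\{1,\dots,k\}$ of cost $2^k+2^{j-1}$, and set $\lambda=L=(k+1)2^k-1$.

A set of cost $L$ has at most $k$ members, and their terms $2^{j-1}$ sum to $2^k-1$ modulo $2^k$. That sum has at least $k$ ones in binary, so it consists of $k$ distinct powers of two. Hence the sets of cost $L$ are exactly the sets $S=\{(v_1,1),\dots,(v_k,k)\}$.

For each $F_i$ and each $h\le k$, add an agent whose first class is
$$\{(v,j):j<h,\ v\notin F_i\}\ \cup\ \{(v,h):v\in F_i\}\ \cup\ \{(v,j):j>h\},$$
with all other projects tied second. Her disutility from $S$ is 1 if $h$ is the first index with $v_h\in F_i$, and 2 otherwise. The total is therefore $2nk$ minus the number of sets $F_i$ met by $\{v_1,\dots,v_k\}$. Sets of cost below $L$ have disutility at least $2nk$. Thus $2nk-n$ is attainable exactly for yes-instances, and $\lambda$ depends only on $k$. ∎

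## 5 Axiomatic Analysis of the Rules

All three families are now ballot rules. Each of the tests (G), (W) and (D) is at least as easy to pass for a project that is cheaper or ranked higher.

### 5.1 Axioms for a Generic Voting Model

*Anonymity* and *neutrality* ask a rule to respect renamings of agents and of projects. *Consistency* asks that a set winning for two disjoint electorates also win for their union. *Inclusion maximality* asks that feasible supersets of winning sets win.

**Proposition 2.** *All the rules satisfy these four axioms.*

*Proof.* The objective $U$ ignores names, is a sum over agents, and is monotone. ∎

### 5.2 Axioms for Strict Rankings

*Candidate monotonicity* asks that a winning project $x$ still win after it is promoted. *Non-crossing monotonicity* asks that a winning set $S$ still win after some $x\in S$ is promoted past some $x'\notin S$.

A promotion affects only the tests of $x$ and $x'$. Hence:

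> $(*)$ Ballots can only gain $x$ and lose $x'$. Under $D_\lambda$ exactly one ballot changes, and in it $x$ replaces $x'$.

**Theorem 4.** *Candidate monotonicity holds for $D_1$ and $D_L$. It fails for*

1. *$D_\lambda$ with $2\le\lambda\le L-1$;*
2. *$G_f$, and $W_f$ with $\alpha=(3,1,0,0)$, for all three functions $f$.*

*Proof.* Let $S\ni x$ win. By $(*)$ and Lemma 1 with $X=\{x\}$, it suffices that $U(S)$ does not fall. For $\lambda=1$, the changed ballot contributes 1 to $U(S)$ afterwards. For $\lambda=L$, it contributed 0 beforehand, because it omitted $x$.

(1) This example is from [8]. Let $y,x',x$ cost $L,L-1,1$, with rankings $y\succ x'\succ x$ and $x'\succ y\succ x$. The maximal feasible sets $\{y\}$ and $\{x,x'\}$ both have disutility 3. Promoting $x$ in the first ranking raises the latter to 4, so $x$ loses.

(2) Let $L=3$, and let $u,x',x,y$ cost $2,1,2,3$. Take the rankings
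$$u\succ x'\succ x\succ y,\qquad x\succ y\succ u\succ x',\qquad y\succ x\succ u\succ x'.$$
Use the last ranking once if $f={\rm cost}$ and twice otherwise. Both (G) and (W) give the ballots $\{u,x'\}$, $\{x\}$ and $\{y\}$. The maximal feasible sets $\{u,x'\},\{x,x'\},\{y\}$ have utilities $2,2,2$ for card, $3,3,3$ for cost, and $1,2,2$ for cov. So $x$ wins. Promoting $x$ in the first ranking shrinks that ballot to $\{u\}$. Now $\{y\}$ beats $\{x,x'\}$, and $x$ loses. ∎

The first paragraph of the proof also shows what survives for every rule: $x$ still wins if some winning set contained $x$ but not $x'$.

**Theorem 5.** *Non-crossing monotonicity holds for the additive rules, and for $W_{\rm cov}$ with $\alpha(2)=q$. It fails for $G_{\rm cov}$, for $W_{\rm cov}$ with $\alpha(2)>q$, and for every $D_\lambda$.*

*Proof.* By $(*)$, $U(S)$ does not fall. If $U$ is additive, $S$ receives the gain of $x$ and avoids the loss of $x'$, so no set gains more.

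Consider $W_{\rm cov}$ with $\alpha(2)=q$. If some project costs at most $q$, it covers everyone, so $U(S)=n$ and $S$ stays optimal. Otherwise only first-ranked projects can be approved. A set can then gain only if a ballot changes from a subset of $\{x'\}$ to $\{x\}$. In that case $S$ gains 1, which is the most possible.

For the failures, take projects $a,b,x$ and six agents $u\succ Z\succ v\succ v'$, one for each ordering $(u,v,v')$ of these projects. Choose the parameters as follows.

- For $G_{\rm cov}$, use unit costs and $L=2$.
- For $W_{\rm cov}$, use $c(a)=c(b)=p$, $c(x)=\alpha(2)$ and $L=p+\alpha(2)$. Give the wall length $h-1$, where $h\ge2$ is the last rank with $\alpha(h)=\alpha(2)$.
- For $D_\lambda$, use any even $L\ge\lambda$ and costs $L/2$.

In the first two cases each ballot is $\{u\}$. In every case the triple is infeasible, so by symmetry both $\{a,x\}$ and $\{b,x\}$ win.

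Promote $x$ in $a\succ Z\succ x\succ b$. Ignoring the wall, one ballot changes from $\{a\}$ to $\{a,x\}$. Under $D_\lambda$ with $\lambda>L/2$, this helps $\{a,x\}$ but not $\{b,x\}$. In all other cases it helps $\{b,x\}$ but not $\{a,x\}$. Either way, one of the two sets stops winning. ∎

The exception $p>\alpha(2)=q$ depends on (C2). If $x$ may be exchanged with one member of a tied class, the exception disappears: use costs $p$, budget $2p$ and rankings $\{u,z\}\succ v\succ v'$, where $z$ is a wall project, and exchange $x$ with $z$ in the same way.

### 5.3 Axioms for Indivisible PB

To *split* $x$ is to replace it by a set $X$ of new projects with $c(X)=c(x)$, placed in the class of $x$ in every ranking. *Splitting monotonicity* asks that some member of $X$ win if $x$ did. *Discount monotonicity* asks that a winner $x$ with $c(x)\ge2$ still win when its cost drops by 1.

**Proposition 3.** *All the rules satisfy splitting monotonicity. Discount monotonicity holds for $W_{\rm card}$, $W_{\rm cov}$ and $D_1$, and for $W_{\rm cost}$ with $p\le1$.*

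*Proof.* Let $S\ni x$ win. A split leaves the tests of the other projects unchanged, and each ballot that contained $x$ now contains all of $X$. (For $D_\lambda$, use the same $M$ in both instances.) None of our functions $f$ decreases when $x$ is replaced by $X$. Apply Lemma 1 with $S'=(S\setminus\{x\})\cup X$.

Under (W) and (D), a discount can only add $x$ to ballots. The functions card and cov ignore costs, so Lemma 1 applies with $X=\{x\}$ and $S'=S$. Finally, $W_{\rm cost}=W_{\rm card}$ when $p\le1$. ∎

**Theorem 6.** *Discount monotonicity fails for*

1. *$G_{\rm cost}$, $W_{\rm cost}$ with $p\ge2$, and $D_\lambda$ with $\lambda\ge2$;*
2. *$G_{\rm card}$ and $G_{\rm cov}$.*

*Proof.* (1) One agent ties two projects $x,y$ of costs $w,L$. Take $w=L=2$, $w=L=p$ and $w=\lambda$ for the three rules respectively. Both projects win. After $x$ is discounted, the pair is still infeasible and only $y$ wins.

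(2) We adapt an example from [8]. Let $L=3$, and let $x,y,b$ cost $2,2,1$. Take the agents $x\succ y\succ b\succ Z$, $\langle\{y\}\rangle$, and two copies of $\langle\{b\}\rangle$. Both $\{x,b\}$ and $\{y,b\}$ win with utility 3. Discounting $x$ changes the first ballot from $\{x\}$ to $\{x,y\}$. Now $\{y,b\}$ has utility 4, while feasible sets containing $x$ have at most 3. ∎

*Limit monotonicity* asks that every winner still win when the budget rises to $L+1$, provided that no project costs exactly $L+1$.

**Proposition 4.** *Limit monotonicity holds for $W_{\rm cov}$ with $p=q$, for $W_{\rm card}$ with $p\le\min(2,q+1)$, and for $W_{\rm cost}$ with $p\le1$.*

*Proof.* The ballots do not depend on the budget. In the first case, either all ballots are empty or the optimum is already $n$. The third case is contained in the second.

For the second, suppose that $S\ni x$ wins at budget $L$ but $x$ loses at $L+1$. Let $T$ win at $L+1$, with its zero-score projects removed, and put $Y=T\setminus S$. Members of $Y$ cost at most $p\le2$. Also $c(Y)\ge2$, since otherwise $S\cup T$ would win at $L+1$. Pick $y\in Y$.

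- If $c(x)>p$, then $x$ has score 0, and replacing it by $y$ improves $S$.
- If $c(x)=p$, some $Y'\subseteq Y$ costs exactly $p$. Optimality of $S$ gives $U(Y')\le U(\{x\})$, so $(T\setminus Y')\cup\{x\}$ wins at $L+1$.
- If $c(x)<p$, then $c(x)=1\le q$ and $x$ has score $n$. So $(T\setminus\{y\})\cup\{x\}$ wins at $L+1$.

Each case is a contradiction. ∎

**Theorem 7.** *Limit monotonicity fails for*

1. *every $G_f$, every $D_\lambda$, every $W_f$ with $p\ge q+2$, and $W_{\rm cost}$ with $p\ge2$;*
2. *$W_{\rm card}$ with $p\ge3$, and $W_{\rm cov}$ with $p>q$.*

*Proof.* (1) Let $a,b,x$ cost $w,w,w-1$, where $w\ge2$, and let $L=2w-1$. Both maximal feasible sets contain $x$, so $x$ wins whatever the rankings are. At budget $2w$ the maximal feasible sets are the three pairs. It suffices to make $\{a,b\}$ the unique best pair.

Take the agents $a\succ Z\succ b\succ x$ and $b\succ Z\succ a\succ x$.

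- For $G_f$ with $w=2$, and for $W_f$ with $w=p\ge q+2$, Lemma 2 gives the ballots $\{a\}$ and $\{b\}$. So $\{a,b\}$ has twice the utility of either other pair.
- For $D_\lambda$, take any odd $L\ge\max(3,\lambda)$. The disutility of $\{a,b\}$ against either other pair is 2 against 4 if $\lambda\le w$, and 6 against 8 otherwise.

For $W_{\rm cost}$, take $w=p$ and instead use one agent who ties all three projects. Then $U(S)=c(S)$, and $\{a,b\}$ is the most expensive pair.

(2) For $W_{\rm card}$, one agent ties projects $a,b,x$ of costs $p-1,p-1,p$, and $L=2p-3$. For $W_{\rm cov}$, let $a,b,x$ all cost $p$, set $L=2p-1$, and use Lemma 2 to obtain the ballots $\{a\},\{a,x\},\{b,x\},\{b\}$ from [9]. In both examples no pair is feasible at budget $L$, and the three singletons tie. At $L+1$ only $\{a,b\}$ wins. ∎

#### 5.3.1 Pro-Affordability

This axiom asks that $x'$ win whenever $x$ wins, $c(x')<c(x)$, and $x'\succeq_i x$ for all $i$.

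**Theorem 8.** *Pro-affordability holds for $G_f$ and $W_f$ with $f\in\{{\rm card},{\rm cov}\}$, for $D_1$, and for $W_{\rm cost}$ with $p\le1$. It fails for the remaining rules.*

*Proof.* In the positive cases we may take $f$ to be card or cov. By the three tests, every ballot containing $x$ contains $x'$. If a winning set contains $x$ but not $x'$, replace $x$ by $x'$, as in [8]. The set stays feasible and its utility does not fall.

The remaining rules are those of Theorem 6(1). In the discounted instance there, $y$ wins while a cheaper project tied with it loses. ∎

Propositions 1–4 and Theorems 2–8 cover every cell of both tables. This proves Theorem 1.

## 6 Conclusion

The tests (G), (W) and (D) put the three families of [8] into one form, and the exchange and wall lemmas let them share proofs. Under (C1) and (C2), this gives all the complexity entries and the whole need-based table as originally stated. Four of the ten false cells are replaced by exact conditions, and the other six by a counterexample to candidate monotonicity. We leave open exactly which worth vectors satisfy that axiom.
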